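# Causal Identifiability of Continuous Mixtures of Additive Noise Models with Entire Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixture of additive noise models, $Y=f(X;\theta)+\epsilon$, a hidden parameter $\theta$ selects the mechanism of each observation. The existing analysis takes $\theta$ to have finitely many values, whereas the Gaussian process model fitted in practice lets it vary continuously. That model can approximate every joint distribution in either direction. We show that it is nevertheless identifiable: with Gaussian noise and $f$ in the Hilbert space of a radial basis function kernel, no dependent pair follows the model in both directions, whatever the laws of the cause and of $\theta$.

More generally, suppose that $f(X;\theta)$ is bounded and the noise has a regular tail, as Gaussian, Laplace, gamma and Student noise do. Then a dependent pair has no backward model whose mechanisms are entire functions satisfying an exponential moment condition. The result extends to minimal causal graphs with positive noise densities. For arbitrary mechanisms and noise, such backward models exist at only countably many points of any nondegenerate segment of cause distributions. Under additional growth and moment conditions, a minimum-distance rule finds the direction from $N$ observations with error probability at most $\exp(-N^{1-o(1)})$.

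## 1 Introduction

The causal direction between two random variables can be read from their joint distribution only if the generating mechanism is restricted. The usual restrictions concern how the noise enters. It may be additive [Shimizu et al., 2006; Hoyer et al., 2009], additive up to an invertible transformation [Zhang and Hyvärinen, 2009], or of location-scale form [Immer et al., 2023]. Recent extensions place the conditional law in a parametric family [Bodik and Chavez-Demoulin, 2023], or its quantile partial effect in a given finite-dimensional span [Chen et al., 2025].

Data pooled from several sources often violate such restrictions. Hu et al. [2018] therefore introduced the additive noise mixture model (ANM-MM), $Y=f(X;\theta)+\epsilon$; see Mameche et al. [2025] for multivariate mixtures with categorical latent variables. For finitely many values of $\theta$, Hu et al. state differential equations as necessary conditions for a backward model, and leave their solutions undetermined. Their estimator, the Gaussian process partially observable model (GPPOM), works in a much larger class. It gives each observation its own continuous $\theta$ and fits $f$ with a radial basis function (RBF) kernel.

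Identifiability looks unlikely in that class. The conditional quantile transform writes every joint law as $X=g(Y;\omega)$ with $\omega$ independent of $Y$ [Hyvärinen and Pajunen, 1999; Zhang et al., 2015]. For this reason, other work on Gaussian process models with a latent input distinguishes the directions through a prior [Mooij et al., 2010; Dhir et al., 2024, 2025], and Dhir et al. explicitly trade strict identifiability for flexibility.

This paper asks two questions. 1) *Identifiability:* can the direction be determined when the law of $\theta$ is arbitrary? 2) *Estimation:* can it be determined from a finite sample? Both have positive answers, and the reason is the same. Functions in the Hilbert space of the RBF kernel are entire, meaning holomorphic on all of $\mathbb C$. Averaging over $\theta$ preserves this property. Bayes' rule divides by the density of the effect, which generally destroys it. We obtain the following results on backward models with entire mechanisms and an exponential moment bound.

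- If $f(X;\theta)$ is bounded and the noise has a regular tail, such a backward model exists only for independent variables (Theorem 1). In particular, the GPPOM class has no dependent exceptional case.
- For Gaussian noise and unbounded mechanisms, the exceptional log densities of the effect lie in a three-dimensional affine space, as the cause ranges over mutually equivalent laws (Theorem 2).
- For any conditional law, with or without additive noise, the exceptions are countable on each nondegenerate segment of cause laws (Theorem 3).
- Theorem 1 extends to minimal graphs with positive noise densities (Theorem 4). It also has a finite-sample form when the cause has an exponential moment and the mechanisms obey a growth bound (Theorem 5).

The closest analytic precedent we know is due to Alghamdi and Calmon [2021]. They show that for $Y=X+\epsilon$ with Gaussian noise, $\mathbb E[X\mid Y]$ is a polynomial only if $X$ is Gaussian or constant. To our knowledge, there is no earlier theorem identifying the direction for every dependent law in the GPPOM class.

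Section 2 defines the models and proves identifiability. Section 3 treats estimation, Section 4 examines the assumptions through examples, and Section 5 concludes. Longer proofs are in the supplementary.

## 2 Continuous ANM Mixture Model

### 2.1 Model definition

Observed variables are real, and all mechanisms are jointly measurable.

**Definition 1 (ANM-MM).** The pair $(X,Y)$ follows an ANM-MM from $X$ to $Y$ if
$$Y=f(X;\theta)+\epsilon, \tag{1}$$
where $X,\theta,\epsilon$ are mutually independent. The parameter $\theta$ may have any law on any measurable space.

The backward models to be excluded need not have additive noise at all.

**Definition 2 (Entire model).** A joint law has an *entire model from $Y$ to $X$* if it can be realized as
$$X=g(Y;\omega)+\tilde\epsilon,\qquad (\omega,\tilde\epsilon)\perp\!\!\!\perp Y, \tag{2}$$
where each real function $g(\cdot\,;\omega)$ extends to an entire function and
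$$\mathbb E\exp\Big(\lambda\sup_{|z|\le r}|g(z;\omega)|\Big)<\infty\qquad\text{for all }\lambda,r>0. \tag{3}$$
The term $\tilde\epsilon$ is arbitrary. It may vanish or depend on $\omega$. When $X$ is the cause, we call such a law *reversible*.

Condition (3) holds for any finite family of entire functions. It also holds for polynomials of fixed degree with bounded or Gaussian coefficients, and for neural networks with entire activations, such as GELU or sine, and bounded latent input.

By the *GPPOM class* we mean the models (1) with nondegenerate Gaussian noise, $\theta\in\mathbb R^q$, and $f$ in the reproducing kernel Hilbert space $\mathcal H$ of
$$\exp\Big(-\gamma(x-x')^2-\sum_{d=1}^q\gamma_d(\theta_d-\theta_d')^2\Big).$$
The dimension, the positive bandwidth parameters, the noise variance and the laws of $X$ and $\theta$ are free. Every posterior mean fitted with this kernel belongs to $\mathcal H$. Elements of $\mathcal H$ extend to entire functions [Steinwart et al., 2006], and the Cauchy–Schwarz inequality for the complex kernel gives
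$$|f(z;\theta)|\le\|f\|_{\mathcal H}\,e^{2\gamma(\operatorname{Im}z)^2}\qquad(z\in\mathbb C,\ \theta\in\mathbb R^q). \tag{4}$$
These mechanisms are therefore bounded on the real line and satisfy (3) for every law of $\theta$.

The GPPOM class in either direction is weakly dense among all joint laws. To see this, write $Y=h(X;\theta)$ by the quantile transform, approximate $h$ in probability by elements of $\mathcal H$, and let the noise variance tend to zero.

**Definition 3 (Regular tail).** The noise has a *regular tail* if $\epsilon$ or $-\epsilon$ has, on some half-line $(y_0,\infty)$ with $y_0>0$, a density
$$y^a e^{-by-cy^2}u(1/y), \tag{5}$$
where $a,b\in\mathbb R$, $c\ge0$, and $u$ is holomorphic near $0$ with $u(0)>0$.

Nothing is assumed off that half-line. Gaussian, Laplace, gamma, inverse Gaussian, Pareto, Student and Cauchy laws all have regular tails.

### 2.2 Causal inference: identifiability for every cause

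The asymmetry rests on two lemmas. The first describes conditional expectations in the direction of an entire model.

**Lemma 1.** *Under (2) and (3), for every real $s$ there is an entire function $m_s$ such that $\mathbb E[e^{isX}\mid Y]=m_s(Y)$ almost surely.*

*Proof.* Put $m_s(z)=\mathbb E\exp\{is(g(z;\omega)+\tilde\epsilon)\}$. By (3), the integrand has an integrable bound on every disc. Dominated convergence, Fubini's theorem and Morera's theorem show that $m_s$ is entire. The independence in (2) identifies $m_s(Y)$ with the conditional expectation. ∎

The second lemma concerns conditional expectations taken against the direction of the noise.

**Lemma 2.** *Let $Y=W+\epsilon$, where $W$ is bounded and $\epsilon$ has a regular tail. Let $V$ be a bounded complex random variable with $(V,W)\perp\!\!\!\perp\epsilon$. If $\mathbb E[V\mid Y]=m(Y)$ almost surely for an entire function $m$, then $m$ is constant.*

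*Sketch of proof.* For standard Gaussian noise, Bayes' rule gives
$$m(z)=\frac{\mathbb E[Ve^{zW-W^2/2}]}{\mathbb E[e^{zW-W^2/2}]}.$$
Numerator and denominator grow at most exponentially and are bounded on the imaginary axis. By Cartwright's theorem, an entire quotient of such functions attains its exponential growth rate along the real axis. There $m$ is bounded, which forces it to be constant. The complete proof, for all regular tails, is in Supplementary A.

**Theorem 1.** *Let $(X,Y)$ follow (1), with $f(X;\theta)$ bounded and noise having a regular tail. Then the joint law is reversible if and only if $X\perp\!\!\!\perp Y$.*

*Proof.* If $X\perp\!\!\!\perp Y$, take $g=0$ and $\tilde\epsilon=X$. Conversely, suppose that the law is reversible. By Lemma 1, we can apply Lemma 2 with $W=f(X;\theta)$ and $V=e^{isX}$. Hence $\mathbb E[e^{isX}\mid Y]=\mathbb Ee^{isX}$ for every real $s$, and the joint characteristic function factorizes. ∎

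The forward mechanisms need only be measurable, and the cause need not have a density. Combining the theorem with (4) answers the first question.

**Corollary 1.** *A joint law that belongs to the GPPOM class in both directions is a product law.*

Thus the two classes are each dense, yet they have no dependent law in common.

### 2.3 Causal inference: unbounded mechanisms and arbitrary noise

Without boundedness there are exceptions, such as the bivariate Gaussian. For a single additive noise model, Hoyer et al. [2009] confine the exceptional log densities of the cause to a three-dimensional affine space, under regularity conditions. For Gaussian noise, a bound of the same size holds for the effect, with any mixing law.

**Theorem 2.** *Fix $f$, the law of $\theta$, and $\epsilon\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$ in (1).*

*(a) Suppose that two mutually absolutely continuous cause laws both give reversible joint laws. Then the logarithms of their effect densities differ by a polynomial of degree at most two.*

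*(b) Suppose that $f(x;\theta)$ is a bounded random variable for each fixed $x$. If the joint law is dependent and reversible, then for some $v\in(\sigma^2,\infty)$,*
$$\lim_{|y|\to\infty}\frac{\log p_Y(y)}{y^2}=-\frac1{2v}.$$

*Sketch of proof.* By Lemma 1, every complex zero of $p_Y$ must be a zero of almost every conditional density $p(\cdot\mid x)$. Hadamard's factorization recovers $p_Y$ from its zeros up to the exponential of a quadratic. This use of factorization goes back to Cramér [1936]. The complete proof is in Supplementary B.

We now remove the additive noise assumption. Fix any Markov kernel $K(dy\mid x)$ and two cause laws $p_0,p_1$. For $t\in[0,1]$ put
$$P_t(dx,dy)=\big((1-t)p_0+tp_1\big)(dx)\,K(dy\mid x),$$
and let $q_t$ be the law of $Y$ under $P_t$. Call this segment *nondegenerate* if

1. $q_0$ and $q_1$ are distinct and have no atoms;
2. $P_0$ and $P_1$ have no common version of the conditional law of $X$ given $Y$.

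These conditions exclude, for example, $Y\perp\!\!\!\perp X$ and $Y=X$, where every $P_t$ is reversible.

**Theorem 3.** *On a nondegenerate segment, $P_t$ is reversible for at most countably many $t$. If every $K(\cdot\mid x)$ has a strictly positive Lebesgue density, then the segment is nondegenerate whenever $q_0\ne q_1$.*

*Proof.* Suppose that the set $T$ of reversible parameters is uncountable. Choose two points of $T\cap(0,1)$ with uncountably many points of $T$ between them, and make them the new endpoints. The old endpoints are affine combinations of the new ones, so nondegeneracy is preserved. We may therefore assume that $0,1\in T$ and that $q_0,q_1$ are equivalent. Write $\rho=dq_1/dq_0$.

For $t\in T$ and real $s$, let $m_{t,s}$ be the function of Lemma 1 for $P_t$. If $m_{0,s}\equiv m_{1,s}$ for all $s$, the two backward models define the same conditional law, contrary to condition 2. Fix $s$ such that $D=m_{1,s}-m_{0,s}\not\equiv0$, and drop $s$ from the notation.

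Since $P_t=(1-t)P_0+tP_1$, for $t\in T$ we have, $q_0$-almost everywhere,
$$(1-t+t\rho)\,m_t=(1-t)m_0+t\rho\,m_1.$$
Equivalently,
$$(1-t+t\rho)(m_1-m_t)=(1-t)D. \tag{6}$$

The zeros of $D$ are countable and $q_0$ has no atoms. For any one $t\in T\cap(0,1)$, it follows that $m_1-m_t\not\equiv0$. Solving (6) for $\rho$ then shows that $\rho$ agrees almost everywhere with a meromorphic function on $\mathbb C$, which we also call $\rho$. It is nonconstant because $q_0\neq q_1$. For each $t\in T$, equation (6) holds on an uncountable set, and hence as an identity of meromorphic functions.

By Picard's theorem, a nonconstant meromorphic function on $\mathbb C$ omits at most two values. So for all but at most two $t\in T\cap(0,1)$, there is $z_t\in\mathbb C$ with $\rho(z_t)=-(1-t)/t$. Since $m_1-m_t$ is entire, (6) gives $D(z_t)=0$. Distinct $t$ give distinct $z_t$. Thus $D$ has uncountably many zeros, a contradiction.

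For the last assertion, the laws $q_t$ have densities, so only condition 2 needs checking. A common backward conditional would give
$$\frac{dp_1}{d((p_0+p_1)/2)}(x)=\frac{dq_1}{dq_{1/2}}(y)\qquad P_{1/2}\text{-almost surely},$$
since both sides equal $dP_1/dP_{1/2}$. Positivity makes $P_{1/2}$ equivalent to a product measure. Both sides are then constant, and $q_0=q_1$. ∎

If a mixing weight of the cause is drawn from an atomless law, independently of a nondegenerate triple $(K,p_0,p_1)$, then a backward entire model exists with probability zero. This is a precise form of the independence postulate used by Hu et al.

### 2.4 Causal inference: more than two variables

Let $\mathcal G$ be a directed acyclic graph, and let
$$X_j=f_j(X_{\mathrm{pa}(j)};\theta_j)+\epsilon_j, \tag{7}$$
with all $\theta_j$ and $\epsilon_j$ mutually independent. An *entire model on* an acyclic graph $\mathcal G'$ is a system
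$$X_j=g_j(X_{\mathrm{pa}'(j)};\omega_j)+\tilde\epsilon_j$$
with independent pairs $(\omega_j,\tilde\epsilon_j)$. Each $g_j$ must be entire and satisfy (3) in each parent, for all fixed real values of the other parents.

A graph is *minimal* for a law if, for every edge $i\to j$, the variables $X_i$ and $X_j$ are dependent given the other parents of $j$.

**Theorem 4.** *Suppose that in (7) the $f_j$ are bounded, the noises have strictly positive densities, and every noise at a node with parents has a regular tail. Suppose that the same law has an entire model on $\mathcal G'$. If both graphs are minimal, then $\mathcal G'=\mathcal G$.*

*Proof.* We reduce to two variables as in Peters et al. [2014]. The joint density is positive, so its null sets are the Lebesgue null sets.

Let $\ell$ be a sink of $\mathcal G'$, and suppose that it has children in $\mathcal G$. Fix a topological order of $\mathcal G$ and let $j$ be the last child of $\ell$. Let $A$ consist of the nodes before $j$ other than $\ell$, and let $B$ consist of the nodes after $j$.

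In the factorization along $\mathcal G$, the factors for $B$ do not involve $x_\ell$, and the other factors do not involve $x_B$. Thus
$$\operatorname{Law}(X_\ell\mid x_j,x_A)=\operatorname{Law}(X_\ell\mid x_j,x_A,x_B)\quad\text{almost everywhere}.$$
Because $\ell$ is a sink of $\mathcal G'$, the right side is the law of $g_\ell(x_{\mathrm{pa}'(\ell)};\omega_\ell)+\tilde\epsilon_\ell$. By Fubini's theorem, for almost every $x_A$ we can fix $x_B$ so that the equality holds for almost every $x_j$. Given $X_A=x_A$, there is therefore an entire model from $X_j$ to $X_\ell$.

Under the same conditioning, (7) is an ANM-MM from $X_\ell$ to $X_j$ that satisfies the hypotheses of Theorem 1. Hence $X_j\perp\!\!\!\perp X_\ell\mid X_A$. The conditional law of $X_j$ given its parents then does not depend on $x_\ell$, up to null sets. This contradicts minimality.

So $\ell$ is a sink of both graphs. Its conditional law given all other variables is almost everywhere a function of $x_{\mathrm{pa}(\ell)}$, and also of $x_{\mathrm{pa}'(\ell)}$. By Fubini's theorem it depends only on the common coordinates, and minimality gives $\mathrm{pa}(\ell)=\mathrm{pa}'(\ell)$. Delete $\ell$ and apply induction. ∎

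## 3 Direction Estimation by Minimum Distance

### 3.1 Preliminaries

Since the backward class is dense, an estimator must limit its complexity. For joint laws $P,Q$, let
$$d(P,Q)=\sup_{I,J}|P(I\times J)-Q(I\times J)|,$$
where $I$ and $J$ range over intervals. Let $\mathcal M_N^{Y\to X}$ consist of the laws having an entire model (2) with
$$|g(z;\omega)|\le N\qquad\text{for all }\omega\text{ and }|z|\le\varrho_N:=(\log N)^{1/4}. \tag{8}$$
Define $\mathcal M_N^{X\to Y}$ symmetrically. By (4), these classes contain every GPPOM model in the corresponding direction with norm at most $\sqrt N$ and $\gamma\le\frac14\sqrt{\log N}$, in any latent dimension.

### 3.2 Separation and consistency

> **Algorithm 1: Causal inference**
>
> **Input:** the empirical law $\hat P_N$ of $N$ independent observations.
>
> 1. Let $\Delta_{X\to Y}$ and $\Delta_{Y\to X}$ be the $d$-distances from $\hat P_N$ to $\mathcal M_N^{X\to Y}$ and $\mathcal M_N^{Y\to X}$.
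> 2. Return the direction with the smaller distance. Abstain in case of a tie.

**Lemma 3.** *Let $P$ be a dependent law satisfying the hypotheses of Theorem 1, with $\mathbb Ee^{\lambda_0|X|}<\infty$ for some $\lambda_0>0$. Then for every $\kappa>0$ and all sufficiently large $N$,*
$$d(P,\mathcal M_N^{Y\to X})\ge N^{-\kappa}.$$

*Sketch of proof.* Closer backward models would yield polynomials that approximate the conditional moments of $X$ faster than geometrically in the degree. The conditional moments would then be entire, and Lemma 2 would force independence. The complete proof is in Supplementary C.

**Theorem 5.** *Under the hypotheses of Lemma 3, suppose also that the forward mechanisms are entire with $|f(z;\theta)|\le Ce^{C|z|^2}$ for a constant $C$, as in the GPPOM class. Then Algorithm 1 fails to return $X\to Y$ with probability at most $\exp(-N^{1-o(1)})$. The $o(1)$ term depends on the model.*

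*Proof.* Fix $\kappa\in(0,1/2)$. For large $N$, the growth bound gives $P\in\mathcal M_N^{X\to Y}$. Together with Lemma 3, this yields
$$\Delta_{X\to Y}\le d(\hat P_N,P),\qquad \Delta_{Y\to X}\ge N^{-\kappa}-d(\hat P_N,P).$$
A failure therefore requires $d(\hat P_N,P)>N^{-\kappa}/3$. Rectangles have VC dimension four, so the Vapnik–Chervonenkis inequality [Devroye et al., 1996, Theorem 12.5] bounds the probability of this event by
$$8(N+1)^4\exp(-N^{1-2\kappa}/288).$$
Since $\kappa$ is arbitrary, the claim follows. ∎

This is a statistical guarantee for Algorithm 1. We do not claim that its minimization is efficient, or that the HSIC-based procedure of Hu et al. is consistent.

## 4 Examples

### 4.1 Models covered by the theorems

**The synthetic designs of Hu et al.** These have a uniform cause on $[0,1]$, bounded parameters, bounded mechanisms and Gaussian noise. Their regression functions are nonconstant, so Theorem 1 excludes a backward entire model for each of them. Their main design, $f(x;\theta)=e^{-\theta x}$, also satisfies the hypotheses of Theorem 5.

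**Random polynomials.** Let $Y=\sum_{k=0}^d\theta_kX^k+\epsilon$ with $d\ge2$, nondegenerate Gaussian $X$ and $\epsilon$, bounded coefficients, and $\Pr(\theta_d\ne0)>0$. Each conditional law of $Y$ given $X$ is sub-Gaussian, but the law of $Y$ is not. The pair is thus dependent, and Theorem 2(b) excludes reversibility.

### 4.2 The role of the assumptions

**Boundedness and noise.** The bivariate Gaussian shows that boundedness cannot be deleted from Theorem 1. Some condition on the noise is also needed. The uniform law on the triangle $\{x,y\ge0,\ x+y\le1\}$ satisfies $Y=\theta(1-X)$ and $X=\omega(1-Y)$, with $\theta$ and $\omega$ uniform on $[0,1]$ and independent of the respective inputs.

**The backward class.** Analyticity on a strip of any finite width is not enough, and condition (3) cannot be deleted.

**Proposition 1.** *For every $H>0$ there is a dependent law that follows an ANM-MM in both directions, with Gaussian noise and mechanisms bounded by $1$ on $\mathbb R$. The mechanisms can be chosen in either of two ways:*

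*(a) holomorphic and uniformly bounded on the strip $|\operatorname{Im}z|<H$;*

*(b) entire, in which case (3) necessarily fails.*

*Proof.* Let $\nu$ be the arcsine law on $[-1,1]$, and let $(U,W)$ have density $1+uw/4$ with respect to $\nu\otimes\nu$. Put $X=U+\tilde\epsilon$ and $Y=W+\epsilon$, with independent $\mathcal N(0,H)$ noises. The pair is exchangeable and has covariance $1/16$, so it suffices to construct the model in one direction.

Given $X=x$, the variable $W$ has $\nu$-density $1+\beta(x)w$, where
$$\beta(z)=\frac14\,\frac{\int u\,e^{(zu-u^2/2)/H}\,\nu(du)}{\int e^{(zu-u^2/2)/H}\,\nu(du)}.$$
On the strip, the argument of the exponential has absolute value below $1$. Since $\cos1>1/2$, the function $\beta$ is holomorphic there with $|\beta|\le1/2$. On $\mathbb R$ it is Lipschitz with $|\beta|\le1/4$.

Let $\theta$ have density $(1+\cos\vartheta)/(2\pi)$ on the circle. For real $\alpha$, the even part of the density of $\theta+\alpha$ is $(1+\cos\vartheta\cos\alpha)/(2\pi)$. Hence $\cos(\theta+\alpha)$ has $\nu$-density $1+w\cos\alpha$. The choice $f(x;\theta)=\cos(\theta+\arccos\beta(x))$ proves (a).

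For (b), set $r_0=\beta$ on $\mathbb R$. Given a Lipschitz function $r_{j-1}$ with $|r_{j-1}|\le1/2$, convolve $\arccos r_{j-1}$ with a narrow Gaussian. This gives an entire function $\alpha_j$, real and Lipschitz on $\mathbb R$, with
$$\sup_{\mathbb R}|\cos\alpha_j-r_{j-1}|\le2^{-j-2}.$$
Put $r_j=2r_{j-1}-\cos\alpha_j$. Then $|r_j-r_{j-1}|\le2^{-j-2}$, so $|r_j|\le1/2$ and the construction continues. Telescoping gives $\beta=\sum_{j\ge1}2^{-j}\cos\alpha_j$ on $\mathbb R$.

Take an independent index $Z$ with $\Pr(Z=j)=2^{-j}$. The entire mechanisms $f(x;\theta,Z)=\cos(\theta+\alpha_Z(x))$ have the required conditional law. By Theorem 1, they violate (3). ∎

## 5 Conclusion

For bounded entire mechanisms satisfying (3) and noise with a regular tail, the direction of a dependent mixture is identifiable for every mixing law. This includes the RBF class fitted by GPPOM, which therefore combines universal approximation with strict identifiability. Without additive noise, backward entire models remain exceptional along nondegenerate segments of cause laws.

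The results do not classify finite mixtures whose backward mechanisms are merely smooth, and they do not recover the law of $\theta$. An efficient estimator with the guarantee of Theorem 5 remains open.

# Supplementary

An entire function $m$ has *exponential type* if $|m(z)|\le Ce^{\tau|z|}$ for some $C$ and $\tau\ge0$. Its type is the infimum of such $\tau$. We use the following classical facts [Boas, 1954; Levin, 1996].

**(F1)** If $F\not\equiv0$ is bounded and holomorphic on $\operatorname{Re}z>0$, then its zeros and boundary values satisfy
$$\sum_n\frac{\operatorname{Re}z_n}{1+|z_n|^2}<\infty,\qquad\int_{\mathbb R}\frac{\big|\log|F(it)|\big|}{1+t^2}\,dt<\infty.$$

**(F2)** (Cartwright.) If $m$ has exponential type and $\int_{\mathbb R}\log^+|m(it)|\,(1+t^2)^{-1}dt<\infty$, then its type equals $\limsup|y|^{-1}\log^+|m(y)|$ as $|y|\to\infty$ along the real axis.

**(F3)** (Phragmén–Lindelöf.) If $m$ has type $\tau$ and $|m|\le C$ on $\mathbb R$, then $|m(z)|\le Ce^{\tau|\operatorname{Im}z|}$. In particular, $m$ is constant if $\tau=0$.

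**(F4)** (Lindelöf.) An entire function of order at most one that does not vanish at $0$ has exponential type if it has $O(r)$ zeros in $|z|\le r$ and the sums $\sum_{|z_n|\le r}1/z_n$ are bounded.

## A Proof of Lemma 2

After changing the sign of $Y$ if necessary, assume that (5) describes $\epsilon$. Let $|W|\le M$ and define
$$\chi(y)=y^ae^{-by-cy^2},\qquad \psi(z,w)=e^{bw-cw^2}\Big(1-\frac wz\Big)^a u\Big(\frac1{z-w}\Big),$$
using the principal power. The Taylor coefficients of $u$ are real, since (5) is real. We can therefore choose $R>y_0+2M$ so that, for all $w\in[-M,M]$, the function $\psi(\cdot,w)$ is holomorphic near $\{|z|\ge R\}$, uniformly bounded on that set, and positive at its real points of either sign.

For $y>R$, the noise density at $y-w$ is $\chi(y)e^{2cyw}\psi(y,w)$. For any integrable $V$ with $(V,W)\perp\!\!\!\perp\epsilon$, put
$$L_V(z)=\mathbb E\big[Ve^{2czW}\psi(z,W)\big].$$
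This function is holomorphic near $\{|z|\ge R\}$. With $\tau=2cM$ and a constant $C_0$ that does not depend on $V$,
$$|L_V(z)|\le C_0\,\mathbb E|V|\,e^{\tau|\operatorname{Re}z|}, \tag{9}$$
$$\mathbb E[V\mathbf 1_J(Y)]=\int_J\chi(y)L_V(y)\,dy\qquad\text{for Borel }J\subset(R,\infty). \tag{10}$$
In particular, $Y$ has the positive continuous density $\chi L_1$ on $(R,\infty)$.

Now let $V$ and $m$ be as in the lemma, scaled so that $|V|\le1$. By (10), $mL_1=L_V$ on $(R,\infty)$. The identity theorem extends this to $|z|\ge R$. For real $y$ with $|y|\ge R$, positivity of $\psi$ gives $L_1(y)>0$ and $|L_V(y)|\le L_1(y)$. Hence $m$ is bounded on $\mathbb R$.

For $|z|\ge R$, define
$$h(z)=\log C_0+\tau|\operatorname{Re}z|-\log|L_1(z)|.$$
By (9), $h\ge0$ and $\log^+|m|\le h$.

*The function $m$ has exponential type.* The mean of $\log|L_1|$ over $|z|=r$ is a finite convex function of $\log r$ for $r>R$. It is thus at least $-C\log r$ for large $r$. It follows that the circle means of $h$, and hence of $\log^+|m|$, are $O(r)$. By the Poisson inequality for subharmonic functions, the maximum of $\log^+|m|$ on $|z|=r$ is at most three times its mean on $|z|=2r$. That maximum is therefore $O(r)$.

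*The logarithmic integral converges.* On $\Omega=\{\operatorname{Re}z>0,\ |z|>R\}$, the function $F(z)=C_0^{-1}e^{-\tau z}L_1(z)$ is holomorphic, bounded by $1$ and not identically zero. On the closure of $\Omega$ we have $h=-\log|F|$. The map $z\mapsto z-R^2/z$ sends $\Omega$ conformally onto the right half-plane, and sends $it$ to $i(t+R^2/t)$. Applying (F1) after this change of variable gives
$$\int_{|t|>2R}\frac{h(it)}{t^2}\,dt<\infty.$$
So $m$ satisfies the hypotheses of (F2).

Since $m$ is bounded on $\mathbb R$, (F2) shows that its type is zero. By (F3), it is constant. ∎

## B Proof of Theorem 2

Rescale so that $\sigma=1$, and let $\phi(z)=(2\pi)^{-1/2}e^{-z^2/2}$. For a cause law $p$, define
$$k(z\mid x)=\mathbb E\,\phi(z-f(x;\theta)),\qquad q(z)=\int k(z\mid x)\,p(dx).$$
Both functions are entire and bounded in modulus by $e^{(\operatorname{Im}z)^2/2}$. On the real line, $q=p_Y$.

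Suppose that the joint law is reversible. Lemma 1, Bayes' rule and the identity theorem give
$$\int e^{isx}k(z\mid x)\,p(dx)=m_s(z)q(z)\qquad(s\in\mathbb R,\ z\in\mathbb C).$$
Let $q$ vanish to order $r$ at $z_0$, and let $j<r$. By Cauchy's estimate, $\partial_z^jk(z_0\mid x)$ is bounded in $x$. Differentiating the last identity shows that the finite complex measure $\partial_z^jk(z_0\mid x)\,p(dx)$ has zero Fourier transform, so it vanishes. As $q$ has only countably many zeros, we obtain:

**(Z)** For $p$-almost every $x$, every zero of $q$ is a zero of $k(\cdot\mid x)$ of at least the same multiplicity.

**Part (a).** Let $q_0,q_1$ be the two effect densities. The cause laws have the same null sets. Integrating (Z) for each one against the other shows that $q_0$ and $q_1$ have the same zeros, with multiplicity. Both have order at most two. By Hadamard's factorization theorem, $q_1/q_0$ is the exponential of a polynomial of degree at most two.

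**Part (b).** Put $W=f(X;\theta)$ and
$$L(z)=q(z)/\phi(z)=\mathbb Ee^{zW-W^2/2}.$$
Choose $x$ satisfying (Z), and let $|f(x;\theta)|\le M$ almost surely. The function $k(z\mid x)/\phi(z)$ is bounded in modulus by $e^{M|\operatorname{Re}z|}$ and is positive at $0$. Apply Jensen's formula to it, and apply (F1) in the right and left half-planes after multiplying by $e^{-Mz}$ and $e^{Mz}$ respectively. By (Z), the zeros $z_n$ of $L$ satisfy
$$\#\{n:|z_n|\le r\}=O(r),\qquad\sum_n|\operatorname{Re}(1/z_n)|<\infty. \tag{11}$$

These zeros are symmetric under conjugation, so the sums $\sum_{|z_n|\le r}1/z_n$ are real and bounded. Hadamard's theorem and (F4) give
$$L(z)=e^{\alpha z^2/2}\,\Pi(z),\qquad \Pi(z)=L(0)e^{\beta z}\prod_n(1-z/z_n)e^{z/z_n},$$
where $\alpha,\beta$ are real and $\Pi$ has exponential type.

On the real line, $\log\Pi(y)\le C(1+|y|)$. The minimum modulus estimate for canonical products of order at most one [Boas, 1954, Chapter 2] gives $\log\Pi(y)\ge-|y|^{3/2}$ for large $|y|$ outside the discs $|z-z_n|\le|z_n|^{-2}$. These discs have finite total diameter.

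The function $\log L$ is convex on $\mathbb R$, and hence eventually monotone at each end. Every sufficiently distant real point lies between two points outside the discs, each within distance one of it. Consequently
$$\frac{\log L(y)}{y^2}\to\frac\alpha2\qquad(|y|\to\infty).$$
Convexity gives $\alpha\ge0$, and boundedness of $q$ gives $\alpha\le1$. We exclude both endpoints.

If $\alpha=0$, then $L$ has exponential type. Since $L$ is the Laplace transform of a positive measure equivalent to the law of $W$, the variable $W$ is bounded. Theorem 1 then gives independence, contrary to assumption.

If $\alpha=1$, then $q$ has exponential type and is bounded on $\mathbb R$. By (F3), and (F1) in the upper and lower half-planes, $\sum_n|\operatorname{Im}(1/z_n)|<\infty$. Together with (11), this gives $\sum_n1/|z_n|<\infty$. Hence
$$q(z)q(-z)=q(0)^2\prod_n(1-z^2/z_n^2)$$
has type zero. It is bounded on $\mathbb R$, so it is constant by (F3). This is impossible, because $q(0)>0$ and $q(y)\to0$ as $|y|\to\infty$.

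Thus $0<\alpha<1$, and the claim holds with $v=1/(1-\alpha)$ in the rescaled units. ∎

## C Proof of Lemma 3

We keep the sign convention and notation of Supplementary A, with $W=f(X;\theta)$. Suppose that the lemma fails. Then for some $\kappa>0$, along a sequence $N\to\infty$, there are laws $Q_N\in\mathcal M_N^{Y\to X}$ with
$$\delta:=d(P,Q_N)\le N^{-\kappa}.$$
Realize $Q_N$ as the law of $(G(Y'),Y')$, where the random function $G=g(\cdot\,;\omega)+\tilde\epsilon$ is independent of $Y'$.

Set $n=\lceil\log N/\sqrt{\log\varrho_N}\rceil$, so that $n\to\infty$ and $n=o(\log N)$. Call a quantity *moderate* if it is $O(e^{An})$ for some $A$, and *negligible* if it is $O(e^{-An})$ for every $A$. A product of a moderate and a negligible quantity is negligible. The distance $\delta$ is negligible.

Let $G_n$ be the Taylor polynomial of $G$ of degree $n$ at $0$. For fixed $r$ and large $N$, (8) and Cauchy's estimates give
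$$\sup_{|z|\le r}|G(z)-G_n(z)|\le2N(r/\varrho_N)^{n+1}. \tag{12}$$
This deterministic bound is negligible, since $\log N\le n\sqrt{\log\varrho_N}$.

**Step 1: discarding large mechanisms.** Let $I_0=[R+1,R+3]$. Under $P$, the density of $Y$ on $I_0$ is at least some $c_0>0$. Define the event
$$E=\{\max_{I_0}|G_n|\le e^n\}.$$
Markov's polynomial inequality gives $\max_{I_0}|G_n'|\le n^2\max_{I_0}|G_n|$. On $E^c$, there is thus a subinterval of length $1/(2n^2)$ on which $|G_n|>e^n/2$, and hence $|G|>e^n/3$ for large $N$. Given $G$, the variable $Y'$ falls in that subinterval with probability at least $c_0/(2n^2)-\delta\ge c_0/(3n^2)$. Therefore
$$\frac{c_0}{3n^2}\Pr(E^c)\le P(|X|>e^n/3)+\delta.$$
By the exponential moment of $X$, the probability $\Pr(E^c)$ is negligible.

The Bernstein–Walsh inequality [Ransford, 1995] bounds a polynomial of degree at most $n$ on a fixed disc by $C^n$ times its maximum on $I_0$. So on $E$, both $G_n$ and $G$ have deterministic moderate bounds on each fixed disc.

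**Step 2: approximating the conditional moments.** Fix an integer $k\ge1$, and define the polynomial
$$\pi_N(z)=\mathbb E[G_n(z)^k\mathbf 1_E].$$
It is moderate on each fixed disc, and so is its derivative, by Cauchy's estimate. We claim that for every fixed $r$,
$$\sup_{J\subset[-r,r]}\big|\mathbb E_P[(X^k-\pi_N(Y))\mathbf 1_J(Y)]\big|\quad\text{is negligible}, \tag{13}$$
where $J$ ranges over intervals.

Choose a moderate $T\ge e^n$ that bounds $|G|$ and $|G_n|$ on $[-r,r]$ on the event $E$. Let $\xi(x)$ be the $k$th power of $x$ after clipping $x$ to $[-T,T]$. Write $\approx$ for equality up to a negligible error that is uniform in $J$. Then
$$
\begin{aligned}
\mathbb E_P[X^k\mathbf 1_J(Y)]
&\approx\mathbb E_P[\xi(X)\mathbf 1_J(Y)]
\approx\mathbb E[\xi(G(Y'))\mathbf 1_J(Y')]\\
&\approx\mathbb E[\pi_N(Y')\mathbf 1_J(Y')]
\approx\mathbb E_P[\pi_N(Y)\mathbf 1_J(Y)].
\end{aligned}
$$
The first step uses the exponential moment of $X$. In the second and fourth, integration by parts bounds the error by $\delta$ times the supremum plus total variation of $\xi$ and of $\pi_N\mathbf 1_J$ respectively, and these are moderate. In the third, independence of $G$ and $Y'$ bounds the error by $T^k\Pr(E^c)$ plus $kT^{k-1}$ times the right side of (12). This proves (13).

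**Step 3: the conditional moments are entire.** We use an overconvergence argument of the kind due to Ostrowski and Walsh. Put
$$\Phi_N=L_{X^k}-\pi_NL_1.$$
This function is holomorphic on $|z|>R$ and moderate on compact subsets. By (10) and (13), the primitive $\Psi_N(y)=\int_{R+1}^y\chi\Phi_N$ is negligible on $I_0$. Its second derivative is moderate there. The interpolation inequality for supremum norms on $I_0$,
$$\|\Psi_N'\|\le C\big(\|\Psi_N\|+\sqrt{\|\Psi_N\|\,\|\Psi_N''\|}\big),$$
shows that $\Phi_N$ is negligible on $I_0$.

Let $K$ be a compact subset of $\{|z|>R\}$. Choose a closed annulus $K'$ in that region whose interior contains $K\cup I_0$. The two-constants theorem [Ransford, 1995] gives $\eta\in(0,1)$, independent of $N$, such that
$$\max_K|\Phi_N|\le\big(\max_{I_0}|\Phi_N|\big)^\eta\big(\max_{K'}|\Phi_N|\big)^{1-\eta}\longrightarrow0.$$

Thus $\pi_N\to L_{X^k}/L_1$ uniformly on every circle $|z|=r>R$ that avoids the zeros of $L_1$. Such circles exist with arbitrarily large radius. By the maximum principle, $\pi_N$ converges locally uniformly on $\mathbb C$ to an entire function $\mu_k$, and $\mu_kL_1=L_{X^k}$ on $|z|>R$. Passing to the limit in (13) gives
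$$\mathbb E[X^k\mid Y]=\mu_k(Y)\quad\text{almost surely}.$$

**Step 4: independence.** On any of these circles, (9) gives $|\mu_k|\le C_r\mathbb E|X|^k$, with $C_r$ independent of $k$. The maximum principle extends the bound to the enclosed disc. For real $s$ with $|s|<\lambda_0$, the series
$$1+\sum_{k\ge1}\frac{(is)^k}{k!}\mu_k(z)$$
therefore defines an entire function. By dominated convergence, its value at $Y$ is $\mathbb E[e^{isX}\mid Y]$. Lemma 2 shows that this function is constant.

Consequently, for every Borel set $J$ and $|s|<\lambda_0$,
$$\mathbb E[e^{isX}\mathbf 1_J(Y)]=\mathbb E[e^{isX}]\,P(Y\in J).$$
Both sides are holomorphic in $s$ on the strip $|\operatorname{Im}s|<\lambda_0$, so they agree for every real $s$. Hence $X\perp\!\!\!\perp Y$, contrary to assumption. ∎
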